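# Sparse Controllers with Sparse Closed Loops: From Feasibility to Near-Optimality on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time state feedback in which both the controller's transfer matrix and the closed-loop response vanish beyond $d$ hops. The plant has bounded degree, bounded data, uniformly positive weights, and block-diagonal actuation within a bounded distance of every node. Suppose one stable controller meets both constraints at some fixed radius, with size-independent bounds and stability margin. We prove that both constraints can then be met with an $\mathcal H_2$ loss exponentially small in $d$, or an $\mathcal H_\infty$ loss polynomially small in $d$, relative to centralized control. The bounds are independent of network size and hold on every such graph, including expanders. The hypothesis holds for swing equations with an input at every node. On planar and subexponential-growth graphs, it follows from uniform feasibility of localized system level synthesis. On a ring, we show that the $\mathcal H_2$ loss cannot decay faster than exponentially, that static gains converge at best polynomially, and that spatially invariant controllers do not converge.

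## I. Introduction

In a large network, one would like each actuator to read only nearby states, and each disturbance to be felt only near its point of entry. Du and Li [1, problem (5)] pose continuous-time optimal control under both requirements. The controller $K$ must be sparse, and so must the response $\Phi_x=(sI-A-BK)^{-1}$. This is nonconvex, since a matrix and its inverse must both be sparse.

Du and Li approach the problem through system level synthesis (SLS) [2]. SLS gives a sparse response and a sparse *implementation*, in which sub-controllers relay internal signals. The transfer matrix $K=\Phi_u\Phi_x^{-1}$ is generally dense, so an input can still depend on arbitrarily distant measurements. Jensen and Bamieh [3] compare these notions of locality. What is achievable when $K$ and $\Phi_x$ are both sparse has remained unclear.

The closest near-optimality results impose one requirement at a time. Centralized gains decay in space [4], [5]. Shin et al. [6] show that truncating the LQR gain has exponentially small cost, but truncation does not confine disturbances. Zhou and Matias [7] obtain exponentially small cost for exactly localized responses under a local deadbeat assumption, but do not make $K$ sparse. Both results concern discrete time and graphs of subexponential growth. Sparsity invariance [8] gives convex restrictions that make $K$ sparse, which can be conservative.

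We impose both requirements. Under Assumption 1 below, we prove the following.

- Suppose one stable controller meets both requirements with uniform bounds. We call it a *seed*. Then radius $O(\log(1/\varepsilon))$ suffices to come within $\varepsilon$ of the centralized $\mathcal H_2$ cost per node, and radius $\varepsilon^{-O(1)}$ suffices for $\mathcal H_\infty$. No growth condition on the graph is needed (Theorem 3).
- On planar, minor-free and subexponential-growth graphs, a seed exists whenever localized SLS is feasible with uniform bounds (Theorem 4).
- On a ring, exponential convergence is best possible. Achieving it requires a controller that is dynamic and breaks the plant's symmetry (Theorem 5).

The main tool approximates a decaying invertible matrix by a sparse matrix with a sparse inverse (Theorem 1). Strang [9] studies such matrices on a line. Product formulas construct them on sparse graphs [10], but a formula of fixed order converges only polynomially. Haah et al. [11] obtain exponential accuracy for quantum evolutions by using lattice geometry. We replace that geometry with two algebraic devices: commutators with diagonal matrices, as in [12], and sums of square-zero matrices, as in [13]. We combine them in a Newton iteration of Kolmogorov–Moser type.

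Section II states the problem and Section III collects decay estimates. Section IV proves the matrix theorem, which Section V applies to control. Section VI gives examples and lower bounds.

**Notation:** $\mathcal{RH}_\infty$ denotes the stable, proper, real rational matrices, and $\|\cdot\|$ is the spectral or $\mathcal H_\infty$ norm. We write $\lambda=1/(s+1)$ and $\zeta=2\lambda-1$. The closed right half-plane, including $\infty$, corresponds to $|\zeta|\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem setup

### A. Plant and locality

Consider
$$\dot x=Ax+Bu+w,\qquad x,w\in\mathbb R^n,\quad u\in\mathbb R^m .$$
Each state and input belongs to a node of a connected undirected graph $\mathcal G$ with $N$ nodes. A matrix is *$r$-local* if its entries vanish between nodes more than $r$ hops apart. Let $Q,R\succ0$ be the cost weights. The following holds throughout, for an integer $L\ge2$.

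**Assumption 1.**

1. Each node has at most $L$ neighbors and at most $L$ states. The matrices $A,Q,R$ are $L$-local.
2. $B$ is block diagonal with full column rank. Each node is within $L$ hops of a node that has an input.
3. $A$, $B$, $B^+=(B^\top B)^{-1}B^\top$, $Q^{\pm1}$ and $R^{\pm1}$ have norm at most $L$.

For an internally stabilizing controller $u=K(s)x$, put
$$\Phi=\begin{bmatrix}\Phi_x\\ \Phi_u\end{bmatrix}=\begin{bmatrix}I\\K\end{bmatrix}(sI-A-BK)^{-1},\qquad \Psi=\begin{bmatrix}Q^{1/2}\Phi_x\\R^{1/2}\Phi_u\end{bmatrix}.$$
The achievable responses are the stable, strictly proper solutions of the SLS equation [1], [3]:
$$(sI-A)\Phi_x-B\Phi_u=I. \tag{1}$$
We call $K$ **$d$-bilocal** if it is internally stabilizing and both $K$ and $\Phi_x$ are $d$-local. These are the two locality constraints of [1].

### B. Problem statement

We seek $d$-bilocal controllers that make
$$J_2(K)=\|\Psi\|_{\mathcal H_2}^2/N\qquad\text{or}\qquad J_\infty(K)=\|\Psi\|$$
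small. The benchmarks $J_2^\star$ and $J_\infty^\star$ are the infima over all stabilizing controllers.

Size-independent results require a quantitative form of stability and decay. Let $\mathcal F_r$ consist of the $r$-local matrices whose entries are real polynomials in $\lambda$ of degree at most $r$. For $X\in\mathcal{RH}_\infty$ and $0<\mu\le1$, define
$$\|X\|_\mu=\inf\Big\{\sum_{r=0}^\infty e^{\mu r}\|X_r\| : X=\sum_r X_r,\ X_r\in\mathcal F_r\Big\}.$$
This norm is submultiplicative, countably subadditive and nondecreasing in $\mu$. It dominates $\|X\|_0:=\|X\|$, and $\|\lambda I\|_\mu\le2$.

- A matrix $X$ is **$L$-tame** if $\|X\|_{1/L}\le L$.
- A controller is **$L$-regular** if $K$ and $(s+1)\Phi_x$ are $L$-tame. In particular, $K$ is stable.
- An **$L$-seed** is an $L$-regular, $L$-bilocal controller.

These properties and Assumption 1 persist when $L$ increases.

**Remark:** By Cauchy's estimates, an $r$-local matrix that is analytic and bounded by $a$ on $|\zeta|\le1+\sigma$ is tame, with a constant depending only on $r,a,\sigma$. This covers $(s+1)\Phi$ for the local responses in [1], provided the poles are fixed and the spectral components are bounded independently of $N$.

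We write $\mathrm{poly}$ for a quantity bounded by $L^c$. The unqualified words *tame* and *regular* mean poly-tame and poly-regular. In each statement, the exponents in the conclusion depend only on those in the hypotheses.

## III. Decay estimates

### A. Elementary bounds

For $\tau\in[0,1]$, let $X^{(\tau)}$ be obtained from $X$ by substituting $\tau\lambda$ for $\lambda$. Thus $X^{(0)}$ is the value at $s=\infty$.

**Lemma 1.** *Let $\|X\|_\mu<b$.*

1. *For each $r\ge0$, we can write $X=X'+X''$ with $X'\in\mathcal F_r$, $\|X'\|_\mu<b$, and $\|X''\|_\nu\le be^{-(\mu-\nu)r}$ for $0\le\nu\le\mu$.*
2. *If $\|X\|\le a$ and $0<\theta<1$, then $\|X\|_{\theta\mu}\le3a^{1-\theta}b^\theta$.*
3. *We have $\|X^{(\tau)}\|_\mu<b$, $\|X^{(\tau)}-X^{(\tau')}\|\le2b|\tau-\tau'|/\mu$, and $\|(X-X^{(0)})/\lambda\|_{\mu/2}\le4b/\mu$.*

*Proof.* For 1, cut a decomposition of weight less than $b$ at index $r$.

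For 2, we may assume $0<a<b$. Apply 1 with $e^{\mu r}=b/a$. Then $\|X''\|\le a$, so $\|X'\|\le2a$ and $\|X'\|_{\theta\mu}\le2a(b/a)^\theta$. Also $\|X''\|_{\theta\mu}\le a^{1-\theta}b^\theta$.

For 3, the map $\lambda\mapsto\tau\lambda$ sends the disk $|\lambda-\frac12|\le\frac12$ into itself and preserves each $\mathcal F_r$. On this disk, Bernstein's inequality gives $\|dX_r/d\lambda\|\le2r\|X_r\|$. Sum over $r$. ∎

The next lemma uses the polynomial approximation idea of [14].

**Lemma 2.** *Let $F$ be a tame constant square matrix.*

1. *If $\|F^{-1}\|\le\mathrm{poly}$, then $F^{-1}$ is tame.*
2. *If $F^\top X+XF\preceq-I/\mathrm{poly}$ for some $I/\mathrm{poly}\preceq X\preceq\mathrm{poly}\cdot I$, then $(s+1)(sI-F)^{-1}$ is tame.*

*Proof.* First let $E$ be constant, with $\|E\|_{1/P}<P$ and $\|E^k\|\le Pe^{-k/P}$ for all $k$, where $2\le P\le\mathrm{poly}$. Put $k_0=\lceil P\log(400P)\rceil$ and $\theta=1/(2k_0\log P)$. Lemma 1(2), with $b=P^{k_0}$, gives
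$$\|E^k\|_{\theta/P}\le5P\quad(k\le k_0),\qquad \|E^{k_0}\|_{\theta/P}\le1/4 .$$
For $\mu=\min(\theta/P,1/k_0)$, submultiplicativity therefore gives
$$\sum_{k\ge0}e^{\mu k}\|E^k\|_\mu\le\mathrm{poly}. \tag{2}$$

For 1, take a poly bound $a\ge\max(1,\|F\|)$. Apply (2) to $E=I-a^{-2}F^\top F$ and use $F^{-1}=a^{-2}\sum_kE^kF^\top$.

For 2, we have $(I-F)^\top X(I-F)\succeq X$, so $(I-F)^{-1}$ is tame by 1. The matrix $E=(I+F)(I-F)^{-1}$ satisfies
$$X-E^\top XE=-2(I-F)^{-\top}(F^\top X+XF)(I-F)^{-1}\succeq I/\mathrm{poly}.$$
Thus (2) applies, and $(s+1)(sI-F)^{-1}=2\sum_k\zeta^kE^k(I-F)^{-1}$ is tame. ∎

### B. Centralized controllers

For $g\ge0$, define
$$\mathcal R_g(Y)=AY+YA^\top+YQY-BR^{-1}B^\top+gI .$$
We use three standard facts for stabilizable $(A,B)$.

- If $g<(J_\infty^\star)^{-2}$, some $Y\succ0$ satisfies $\mathcal R_g(Y)\preceq0$ [15].
- In that case, $\mathcal R_g(Y)=0$ has a solution $Y_g$ that dominates every symmetric solution of the inequality. The spectrum of $A^\top+QY_g$ lies in the closed right half-plane [16, Ch. 9].
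- $Y_0^{-1}$ is the LQR cost matrix.

Put $K_g=-R^{-1}B^\top Y_g^{-1}$. The case $g=0$ is the LQR gain.

**Lemma 3.** *Suppose some achievable response satisfies $\|(s+1)\Phi\|\le\mathrm{poly}$. Let $g=(1-\eta)(J_\infty^\star)^{-2}$, where $1/\mathrm{poly}\le\eta\le1$. Then $K_g$ is regular. If $g>0$, then $J_\infty(K_g)\le g^{-1/2}$.*

*Proof.* Comparison with the given response yields $J_\infty^\star\le\mathrm{poly}$ and $\|Y_0^{-1}\|\le\mathrm{poly}$. Evaluating (1) on the imaginary axis for near-optimal responses gives
$$(j\omega I-A)Q^{-1}(j\omega I-A)^*+BR^{-1}B^\top\succeq(J_\infty^\star)^{-2}I . \tag{3}$$
In particular, $g\le\mathrm{poly}$.

Put $g'=g/(1-\eta/2)<(J_\infty^\star)^{-2}$. By convexity, $\frac\eta2Y_0+(1-\frac\eta2)Y_{g'}$ satisfies $\mathcal R_g\preceq0$. Hence $Y_g\succeq\frac\eta2Y_0\succeq I/\mathrm{poly}$. Testing $\mathcal R_g(Y_g)=0$ on a top eigenvector of $Y_g$ gives $\|Y_g\|\le\mathrm{poly}$.

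Consider the tame Hamiltonian matrix
$$H=\begin{bmatrix}A^\top&Q\\BR^{-1}B^\top-gI&-A\end{bmatrix}.$$
By (3), the Schur complement of the block $Q$ in $H-j\omega I$ is at least $\eta(J_\infty^\star)^{-2}I$. Use this for $|\omega|\le2\|H\|+1$, and a Neumann series otherwise, to get
$$\|(H-j\omega I)^{-1}\|\le\mathrm{poly}/(1+|\omega|).$$
By Lemma 2(1), $(1+\omega^2)(H^2+\omega^2I)^{-1}$ is tame uniformly in $\omega$. The stable spectral projection
$$[\,\Omega_1\ \ \Omega_2\,]=\frac12I-\frac1\pi\int_0^\infty H(H^2+\omega^2I)^{-1}\,d\omega$$
is therefore tame.

Its kernel is the graph $\{(v,Y_gv)\}$, so $\Omega_1+\Omega_2Y_g=0$. Moreover, $\|\Omega_2v\|$ is at least the distance from $(0,v)$ to this kernel, which is at least $\|v\|/(1+\|Y_g\|)$. Lemma 2(1) now shows that
$$Y_g=-(\Omega_2^\top\Omega_2)^{-1}\Omega_2^\top\Omega_1,\qquad X=Y_g^{-1},\qquad K_g$$
are tame. Finally, $F=A+BK_g$ satisfies
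$$F^\top X+XF+Q+K_g^\top RK_g+gX^2=0 .$$
Lemma 2(2) gives regularity, and the bounded real lemma gives the cost bound. ∎

## IV. Local matrices with local inverses

Truncating a matrix generally leaves its inverse dense. We instead multiply factors whose inverses are explicit: diagonal matrices, and matrices $I+\lambda\Xi$ with $\Xi^2=0$. Since radii add under multiplication, the difficulty is to use few factors.

All matrices in this section are $m\times m$ and indexed by the inputs. Join two inputs if they are within $2L+1$ hops. By Assumption 1, this graph is connected. The cube of a connected graph has a Hamiltonian path [17]. We may therefore number the inputs so that consecutive ones are within $\rho=6L+3$ hops.

### A. Square-zero decomposition

A ball of radius $r$ can contain exponentially many nodes. The next lemma keeps the number of terms small by allowing their norms to grow.

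**Lemma 4.** *Let $\mu\le1/\rho$, and let $r,h\ge1$ and $\chi\ge2$ be integers with $\chi^h\ge L^{r+2}$. Every $X\in\mathcal F_r$ has a decomposition*
$$X=\Lambda+\sum_{i=1}^{8h+3}\Xi_i,\qquad \|\Lambda\|_\mu+\sum_i\|\Xi_i\|_\mu\le Ch\chi^2\|X\|_\mu,$$
*where $\Lambda\in\mathcal F_r$ is diagonal, $\Xi_i\in\mathcal F_{r+2\rho}$, and $\Xi_i^2=0$.*

*Proof.* We repeatedly use one observation. Give the indices integer labels, and keep only the entries whose row and column labels differ by a fixed $k$. This operation averages conjugations by diagonal unitaries against a phase. It contracts $\|\cdot\|$ and preserves every $\mathcal F_q$, so it contracts $\|\cdot\|_\mu$.

Let $\Lambda$ be the diagonal of $X$, and put $X^\circ=X-\Lambda$. Let $P_1,P_2,P_3$ project onto the odd indices below $m$, the even indices below $m$, and the index $m$. The three matrices $P_aX^\circ(I-P_a)$ square to zero, and $P_3X^\circ P_3=0$. It remains to write $W=P_aX^\circ P_a$, for $a=1,2$, as a sum of $4h$ square-zero matrices.

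At most $L^{r+2}$ inputs lie within $r$ hops of a given one. Color the inputs greedily by words in $\{0,\dots,\chi-1\}^h$, so that distinct inputs within $r$ hops get different words. Let $W_l$ keep the entries of $W$ whose two words agree in the first $l$ digits. Then $W_0=W$ and $W_h=0$.

Fix $1\le l\le h$. Let $D$ be diagonal, with entries equal to the $l$th digits divided by $\chi$. Put
$$Y_{ij}=\frac{(W_{l-1})_{ij}}{D_{ii}-D_{jj}}$$
when the denominator is nonzero, and $Y_{ij}=0$ otherwise. Then $W_{l-1}-W_l=DY-YD$. Summing over the possible digit differences gives $\|Y\|_\mu\le2\chi^2\|W\|_\mu$.

The shift $i\mapsto i+1$ identifies class $a$ with a disjoint set of indices. In block form on these two sets,
$$\begin{aligned}\begin{bmatrix}DY-YD&0\\0&0\end{bmatrix}={}&\begin{bmatrix}D\\I\end{bmatrix}Y\begin{bmatrix}I&-D\end{bmatrix}-\begin{bmatrix}I\\I\end{bmatrix}YD\begin{bmatrix}I&-I\end{bmatrix}\\&+\begin{bmatrix}0&DYD-YD\\0&0\end{bmatrix}+\begin{bmatrix}0&0\\YD-Y&0\end{bmatrix}.\end{aligned}$$
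Each of the four terms squares to zero. The shift is $\rho$-local and has weighted norm at most $e$. Each term thus lies in $\mathcal F_{r+2\rho}$ and has weighted norm at most $C\|Y\|_\mu$. Sum over $l$ and $a$. ∎

### B. Newton iteration

Call $U$ a *$d$-unit* if $U\in\mathcal F_d$ and $U^{-1}$ is a $d$-local element of $\mathcal{RH}_\infty$.

**Lemma 5.** *Let $1/\mathrm{poly}\le\mu\le1/\rho$. There is $\delta_0\ge1/\mathrm{poly}$ with the following property. If $\|X\|_\mu<\delta_0$ and $0<\varepsilon\le\frac12$, there is a $d$-unit $I+\lambda\tilde X$ with $\|X-\tilde X\|\le\varepsilon$ and $d\le\mathrm{poly}\cdot\log(1/\varepsilon)$.*

*Proof.* Take $\delta_0=c_0(\mu/\log L)^8$, where $c_0$ is a small absolute constant. Put $\delta_j=\delta_0^{(3/2)^j}$ and $\ell_j=\log(1/\delta_j)$. Let $J\ge1$ be the least integer with $\delta_J\le\varepsilon/3$. For $0\le j<J$, set
$$\kappa_j=\frac\mu8\Big(\frac1{(j+1)^2}+\frac1{(J-j)^2}\Big),\qquad \mu_0=\mu,\qquad \mu_{j+1}=\mu_j-\kappa_j .$$
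All $\mu_j$ exceed $\mu/2$. The first term of $\kappa_j$ will ensure convergence, and the second will control the total radius.

Starting from $X_0=X$, we construct $X_j$ with $\|X_j\|_{\mu_j}<\delta_j$. Split $X_j=X'+X''$ by Lemma 1(1) at $r_j=\lceil\ell_j/\kappa_j\rceil$, so that $\|X''\|_{\mu_{j+1}}\le\delta_j^2$. Apply Lemma 4 to $X'$ with weight $\mu_{j+1}$ and
$$\chi_j=\lceil\delta_j^{-1/16}\rceil,\qquad h_j=\Big\lceil\frac{16(r_j+2)\log L}{\ell_j}\Big\rceil\le\frac{C\log L}{\kappa_j}.$$
The weighted norms of the resulting terms sum to at most $\sigma_j=Ch_j\delta_j^{7/8}$. We have $h_j\le C(j+1)^2\mu^{-1}\log L$ and $(j+1)^4\delta_j^{1/4}\le C\delta_0^{1/4}$. Therefore
$$\sigma_j^2\le Cc_0^{1/4}\,\delta_j^{3/2}. \tag{4}$$
In particular, $\sigma_j\le1/4$ when $c_0$ is small.

Define
$$V_j=(I+\lambda\Lambda)\prod_i(I+\lambda\Xi_i).$$
Its inverse is the product of the matrices $I-\lambda\Xi_i$ in reverse order, followed by the stable diagonal matrix $(I+\lambda\Lambda)^{-1}$. Expanding gives
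$$V_j^{-1}=I-\lambda X'+\lambda E,\qquad \|E\|_{\mu_{j+1}}\le\sum_{k\ge2}2^{k-1}\sigma_j^k\le4\sigma_j^2 .$$
Define $X_{j+1}$ by $I+\lambda X_{j+1}=V_j^{-1}(I+\lambda X_j)$. Then
$$X_{j+1}=X''+E+\lambda(E-X')X_j ,$$
so $\|X_{j+1}\|_{\mu_{j+1}}\le C\sigma_j^2$. By (4), this is less than $\delta_{j+1}$ when $c_0$ is small. This completes the induction.

Let $U=V_0\cdots V_{J-1}=I+\lambda\tilde X$. From $I+\lambda X=U(I+\lambda X_J)$, we get $\|U\|\le3$ and $\|X-\tilde X\|=\|UX_J\|\le\varepsilon$.

Each $V_j$ is a $d_j$-unit, where
$$d_j=(8h_j+4)(r_j+2\rho+1)\le C\mu^{-2}(\log L)(J-j)^4\ell_j .$$
Since $\ell_j=(2/3)^{J-j}\ell_J$, these radii sum to at most $C\mu^{-2}(\log L)\ell_J$. Finally, $\ell_J\le\frac32\max(\ell_0,\log(3/\varepsilon))$. ∎

Stability lets us remove the smallness hypothesis.

**Theorem 1.** *Let $M=I+\lambda F$, where $F$ and $M^{-1}$ are tame. For $0<\varepsilon\le\frac12$, there is a $d$-unit $U=I+\lambda\tilde F$ with*
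$$\|F-\tilde F\|\le\varepsilon,\qquad d\le\mathrm{poly}\cdot\log(1/\varepsilon).$$

*Proof.* The path $M^{(\tau)}$ joins $I$ to $M$. We have $(M^{(\tau)})^{-1}M^{(\tau')}=I+\lambda X$, where
$$X=(M^{-1})^{(\tau)}\big(\tau'F^{(\tau')}-\tau F^{(\tau)}\big).$$
By Lemma 1(3), some $P$ with $\rho\le P\le\mathrm{poly}$ satisfies $\|X\|_{1/P}<P$ and $\|X\|\le P|\tau-\tau'|$ for all $\tau,\tau'$. Lemma 1(2) gives
$$\|X\|_{1/(2P)}\le3P|\tau-\tau'|^{1/2}.$$
Dividing $[0,1]$ into $T\le\mathrm{poly}$ equal steps thus writes $M$ as a product of $T$ factors covered by Lemma 5, with $\mu=1/(2P)$.

Approximate each factor to accuracy $\varepsilon/(T3^T)$. All factors and their approximations have norm at most 3, so the total error is at most $\varepsilon$. The total radius is at most $T\cdot\mathrm{poly}\cdot\log(T3^T/\varepsilon)\le\mathrm{poly}\cdot\log(1/\varepsilon)$. ∎

## V. $\mathcal H_2$ and $\mathcal H_\infty$ control

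### A. Approximation of regular controllers

One seed suffices to approximate every regular controller, whatever objective it was designed for.

**Theorem 2.** *Let Assumption 1 hold, and suppose the plant has an $L$-seed. Let $K_\star$ be any $L$-regular controller, with response $\Phi_\star$. For $0<\varepsilon\le\frac12$, there is a stable $d$-bilocal controller $K$ with*
$$\|K-K_\star\|\le\varepsilon,\qquad \|(s+1)(\Phi-\Phi_\star)\|\le\varepsilon,\qquad d\le L^c\log(1/\varepsilon).$$
*If the seed is static, $K$ is a polynomial in $1/(s+1)$ of degree at most $d$.*

*Proof.* Let $K_\circ$ be the seed. Write $G_\circ,G_\star,G$ for $(s+1)\Phi_x$ under $K_\circ,K_\star,K$. The matrix
$$G_\circ^{-1}=I-\lambda(I+A+BK_\circ)$$
is tame and $L$-local.

Put $\Theta=(K_\circ-K_\star)G_\circ$ and $M=I+\lambda\Theta B$. The identity $G_\circ-G_\star=\lambda G_\circ B(K_\circ-K_\star)G_\star$ gives
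$$M^{-1}=I-\lambda(K_\circ-K_\star)G_\star B .$$
Thus $\Theta B$ and $M^{-1}$ are tame.

Fix an accuracy $\varepsilon'$. For some $d'\le\mathrm{poly}\cdot\log(1/\varepsilon')$, Theorem 1 gives a $d'$-unit $U=I+\lambda\tilde F$ with $\|\tilde F-\Theta B\|\le\varepsilon'$, and Lemma 1(1) gives $\Theta'\in\mathcal F_{d'}$ with $\|\Theta'-\Theta\|\le\varepsilon'$. Define
$$\tilde\Theta=\Theta'(I-BB^+)+\tilde FB^+,\qquad K=K_\circ-\tilde\Theta G_\circ^{-1}. \tag{5}$$
Then $K$ is stable and $(d'+L)$-local. Also $K-K_\star=(\Theta-\tilde\Theta)G_\circ^{-1}$ has norm at most $\mathrm{poly}\cdot\varepsilon'$.

By (5), $\lambda(sI-A-BK)=(I+\lambda B\tilde\Theta)G_\circ^{-1}$ and $I+\lambda\tilde\Theta B=U$. Hence
$$G=G_\circ\big(I-\lambda BU^{-1}\tilde\Theta\big),$$
which is stable and $(2d'+L)$-local. Since $K$ and $\Phi_x$ are stable, the loop is internally stable for every stable realization of $K$. This includes the realization in which each node implements its own rows.

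Finally, $G-G_\star=\lambda GB(K-K_\star)G_\star$ and $(s+1)\Phi_u=KG$. A sufficiently small $\varepsilon'=\varepsilon/\mathrm{poly}$ gives $\|G\|\le2\|G_\star\|$, and then both stated estimates. The last claim follows from (5). ∎

### B. Comparison with the centralized optimum

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let Assumption 1 hold, suppose the plant has an $L$-seed, and let $0<\varepsilon\le\frac12$.*

1. *Some stable $d$-bilocal controller with $d\le L^c\log(1/\varepsilon)$ satisfies $J_2(K)\le J_2^\star+\varepsilon$.*
2. *Some stable $d$-bilocal controller with $d\le(L/\varepsilon)^c$ satisfies $J_\infty(K)\le J_\infty^\star+\varepsilon$.*

*Proof.* The seed supplies the hypothesis of Lemma 3.

For 1, that lemma with $\eta=1$ shows that the LQR gain is regular. Apply Theorem 2 to it, with $L$ replaced by a fixed power and with accuracy $\varepsilon'$. Since $n\le LN$ and $\|\lambda\|_{\mathcal H_2}^2=\frac12$,
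$$\|\Psi-\Psi_\star\|_{\mathcal H_2}\le L\varepsilon'\sqrt N .$$
As $J_2^\star\le\mathrm{poly}$, it suffices to take $\varepsilon'=\varepsilon/\mathrm{poly}$.

For 2, first replace $L$ by $\lceil L/\varepsilon\rceil$. Take $\eta=\varepsilon/(2+2J_\infty^\star)\ge1/\mathrm{poly}$. Lemma 3 gives a regular gain with cost at most $(1+\eta)J_\infty^\star\le J_\infty^\star+\varepsilon/2$. Apply Theorem 2 with accuracy $\varepsilon/\mathrm{poly}$. ∎

### C. Existence of seeds

Say that $\mathcal G$ has *fragmentation profile* $k(\cdot)$ if, for each $\eta>0$, every induced subgraph can be split into components of at most $k(\eta)$ nodes by deleting at most an $\eta$-fraction of its nodes.

Planar graphs share a profile, as do graphs excluding any fixed minor, by repeated use of separators [18]. So do graphs with a common subexponential growth bound, by repeatedly removing balls with small relative boundary.

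**Theorem 4.** *Let Assumption 1 hold, and let $\mathcal G$ have profile $k(\cdot)$. Suppose (1) has a solution for which $(s+1)\Phi$ is $L$-local and $L$-tame. Then the plant has an $L'$-seed, where $L'\ge L$ depends only on $L$ and $k(\cdot)$. Hence Theorems 2 and 3 hold with $L'$ in place of $L$.*

The proof is in the Appendix. Conversely, the response of a seed is a local, tame solution of (1). On these graphs, a convex SLS condition therefore characterizes the existence of a seed, up to a change of constants.

**Remark:** We do not compute the optimum at a prescribed radius, and we have not optimized the constants or the $\mathcal H_\infty$ exponent. We do not know whether Theorem 4 holds without fragmentation. Theorems 2 and 3 do not use that condition.

## VI. Examples

### A. Swing equations

In the grid plant of [1], node $i$ has state $(\theta_i,\dot\theta_i)$, and all coupling enters the same equation as $u_i$. A static 1-local gain cancels the coupling and makes each diagonal block of $A+BK$ equal to
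$$\begin{bmatrix}0&1\\-1&-2\end{bmatrix}.$$
Then $(s+1)\Phi_x=I+\lambda(I+A+BK)$ is block diagonal. This gain is a seed whose constant depends only on the degree and coefficient bounds. Theorem 3 thus applies to swing networks on every bounded-degree topology. The same holds for fully actuated plants, with seed $-B^{-1}(A+I)$.

### B. Ring plant

Let $S$ be the cyclic shift on $N\ge3$ nodes, and take
$$A=\alpha I+\beta(S+S^\top),\qquad B=Q=R=I,\qquad \beta\ne0 .$$
The values $(\alpha,\beta)=(0.6,0.4)$ close the chain of [1] into a ring. The plant is fully actuated, so Theorem 3 applies. With $\Gamma=(I+A^2)^{1/2}$, the LQR gain is $K_\star=-A-\Gamma$, and $J_2^\star=\alpha+\operatorname{tr}\Gamma/N$.

**Theorem 5.** *Let $K$ stabilize the ring, with $\Phi_x$ $d$-local and $d\ge1$.*

1. *If $K$ is circulant and $r$-local, with $r\ge1$ and $r+d<N/2$, then*
$$J_2(K)\ge\alpha+\sqrt{1+\alpha^2+2\beta^2}>\lim_{N\to\infty}J_2^\star . \tag{6}$$
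2. *If $(\alpha,\beta)=(0,\frac12)$ and $N$ is large enough in terms of $d$, then $J_2(K)-J_2^\star\ge32^{-d-4}$.*
3. *If $(\alpha,\beta)=(0,\frac12)$, $N\ge2d+5$, and $K$ is static, then $J_2(K)-J_2^\star\ge cd^{-5}$.*

*Proof.* *(Statement 1)* The symbols of $sI-A-K$ and $\Phi_x$ are Laurent polynomials over $\mathbb R(s)$, of degrees at most $r$ and $d$. Their product does not wrap around the ring, so it equals 1 as a Laurent polynomial. Both are therefore monomials. Since $s\Phi_x\to I$, we get $\Phi_x=\phi(s)I$, and
$$J_2(K)=(1+2\beta^2)\|\phi\|_{\mathcal H_2}^2+\|(s-\alpha)\phi-1\|_{\mathcal H_2}^2 .$$
This is a scalar LQR cost, whose minimum is the middle expression in (6). The strict inequality is Jensen's inequality for $\sqrt{1+(\alpha+2\beta\cos\theta)^2}$.

*(Statement 2)* The LQR response is the minimum-norm point of the affine set (1). Also, $|f(1)|^2\le\frac12\|f\|_{\mathcal H_2}^2$ for scalar $f\in\mathcal H_2$. With $\|\cdot\|_F$ the Frobenius norm,
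$$N(J_2(K)-J_2^\star)=\|\Phi-\Phi_\star\|_{\mathcal H_2}^2\ge2\|\Phi_x(1)-(I+\Gamma)^{-1}\|_F^2 .$$
Since $\Gamma=I+A^2(I+\Gamma)^{-1}$ and $\|A\|\le1$, the right side is at least $2\|I+A^2\Phi_x(1)-\Gamma\|_F^2$. The matrix $I+A^2\Phi_x(1)$ is $(d+2)$-local. With $k=\lfloor d/2\rfloor+2$ and $N$ large, the gap is thus at least $2\Gamma_{0,2k}^2$.

As $N\to\infty$, this entry tends to the $2k$th Fourier coefficient of
$$\sqrt{2-\sin^2\theta}=\sqrt2\Big(1-\sum_{p\ge1}a_p2^{-p}\sin^{2p}\theta\Big),\qquad a_p=\Big|\binom{1/2}{p}\Big|\ge4^{-p}.$$
All terms with $p\ge k$ contribute with the same sign, and the others contribute zero. The term $p=k$ contributes at least $32^{-k}$ in modulus. Since $2k\le d+4$, the claim follows.

*(Statement 3)* Put $F=A+K$. Every power of $F$ is $d$-local. The cyclic subspace of each coordinate vector therefore contains a complex unit eigenvector $v$ of $F$, supported within $d$ hops of that coordinate. Let $-q<0$ be the real part of its eigenvalue.

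Completing the square gives $N(J_2(K)-J_2^\star)=\operatorname{tr}\Delta$, where
$$\Delta=\int_0^\infty e^{F^\top t}(F+\Gamma)^\top(F+\Gamma)e^{Ft}\,dt\succeq0 .$$
Since $\Gamma$ is symmetric, $v^*\Delta v\ge\|(\Gamma-qI)v\|^2/(2q)$. If $q\ge2$, this is at least an absolute constant, because $\|\Gamma\|\le\sqrt2$.

If $q<2$, then $\|(\Gamma-qI)v\|\ge\frac14\|(\Gamma^2-q^2I)v\|$. Factor
$$\Gamma^2-q^2I=\tfrac14S^{-2}(S^2-z_1I)(S^2-z_2I).$$
For a sequence $f$ on the integers supported on $\ell$ consecutive sites, $\|(S^2-zI)f\|\ge\|f\|/\ell$. Indeed, one can solve for $f$ recursively from one end of its support, choosing the direction in which the multiplier $z^{\pm1}$ has modulus at most 1. No wrap-around occurs here, since $N\ge2d+5$. Applying this bound twice with $\ell\le2d+3$ gives $v^*\Delta v\ge cd^{-4}$.

Sum over $\lfloor N/(2d+1)\rfloor$ such vectors with disjoint supports. ∎

**Remark:** The loss from symmetry can be arbitrarily large. For diffusion, $\alpha=-2\beta<0$, we have $J_2^\star\le1$, while (6) is at least $(\sqrt6-2)\beta$. Without locality constraints, spatial invariance costs nothing [4].

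**Remark:** For a fixed pole set, the $\mathcal H_2$-optimal $d$-local SLS response on the ring is unique, and hence circulant. Whenever its cost is below the bound in (6), its controller has a nonzero entry at distance at least $N/2-d$, provided $N>2d+2$. The controllers of Theorem 3 avoid this long-range dependence by treating identical nodes differently.

## Appendix: Proof of Theorem 4

We complete the unactuated rows of $\lambda(sI-A)$ to a local matrix with a local inverse. The column operations follow the pattern of stable-range arguments [19].

In this appendix, *bounded* means bounded in terms of $L$ and $k(\cdot)$, and *tame* allows any bounded constant. A matrix is *admissible* if it is tame and local with bounded radius. An *admissible unit* is an admissible matrix with an admissible inverse.

Let $v_r=L^{r+1}$, which bounds the size of a ball of radius $r$, and put $b=4v_L$. If $N\le b$, the LQR gain is a seed by Lemma 3. We therefore assume $N>b$.

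**Lemma 6.** *For each bounded $r$, there is a node set $\mathcal S$ such that the components of $\mathcal G-\mathcal S$ have bounded diameter in $\mathcal G$, and the following holds. Let $\mathcal O$ be the set of actuated nodes more than $r$ hops from $\mathcal S$. Every set of nodes that are pairwise more than $2b$ hops apart has an injection into $\mathcal O$ with bounded displacement.*

*Proof.* Put $\eta=1/(6v_rv_L)$ and $k=k(\eta)$. Let $\mathcal S_0$ be a smallest set whose deletion leaves components of at most $k$ nodes. For every node set $Y$, with outer boundary $\partial Y$,
$$|\mathcal S_0\cap Y|\le\eta|Y|+|\partial Y|. \tag{7}$$
Otherwise, replacing $\mathcal S_0\cap Y$ by $\partial Y$ and a fragmenting set for $Y$ would give a smaller set.

Choose a maximal set of actuated nodes, called centers, that are pairwise more than $2r+k+1$ hops apart. Obtain $\mathcal S$ from $\mathcal S_0$ by removing all nodes within $r$ hops of a center. No component of $\mathcal G-\mathcal S$ contains two centers, so each has diameter at most $2(r+k)$. The centers lie in $\mathcal O$, and every node is within $t=2r+k+1+L$ hops of one.

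We check Hall's condition. Let $Y_0$ be a nonempty subset of the separated set, and let $Y_j$ be its $j$-hop neighborhood. Put $q=r+L+b+1$, and let $p$ be the least integer with $(1+\eta)^p\ge v_t$.

If $|Y_{pq}|\ge v_t|Y_0|$, then $Y_{pq+t}$ contains at least $|Y_0|$ centers.

Otherwise, some $j<pq$ satisfies $|Y_{j+q}|\le(1+\eta)a$, where $a=|Y_j|$. The $b$-balls about the nodes of $Y_0$ are disjoint and have more than $b$ nodes each. Thus $|Y_0|\le2a/b=a/(2v_L)$. The set $Y_{j+L}$ contains at least $a/v_L$ actuated nodes. By (7) applied to $Y_{j+L+r}$, at most $3\eta av_r=a/(2v_L)$ of them are within $r$ hops of $\mathcal S$.

In both cases $|\mathcal O\cap Y_{pq+t}|\ge|Y_0|$. Hall's theorem gives the injection. ∎

**Step 1: The unactuated rows.** After an orthogonal change of state coordinates at each node, the range of $B$ is spanned by a set $\mathcal A$ of coordinates. Identify $\mathcal A$ with the inputs, node by node, and let $\mathcal U$ be its complement. Let $Z$ consist of the rows $\mathcal U$ of $\lambda(sI-A)$. By (1), the columns $\mathcal U$ of $(s+1)\Phi_x$ form an admissible right inverse $Z^\dagger$ of $Z$.

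We also need an admissible $n\times m$ matrix $Y$ that satisfies $ZY=0$ and has a tame left inverse. Let $G_\star$ be $(s+1)\Phi_x$ for the LQR gain. By Lemma 3, $G_\star$ and $G_\star^{-1}$ are tame. The matrix $Y_\star=G_\star B$ satisfies $ZY_\star=0$ and has left inverse $B^+G_\star^{-1}$.

Truncate $Y_\star$ to $Y'$ by Lemma 1(1), and put $Y=(I-Z^\dagger Z)Y'$. Then $ZY=0$ and
$$Y-Y_\star=(I-Z^\dagger Z)(Y'-Y_\star).$$
For a large enough bounded truncation radius, $\|B^+G_\star^{-1}Y-I\|_\nu\le\frac12$, with $1/\nu$ bounded. A Neumann series gives the required left inverse.

**Step 2: Column reduction.** We construct an admissible unit $V$ with $ZV=I_{\mathcal U,:}$. Partition $\mathcal U$ greedily into boundedly many batches, so that the coordinates in each batch are pairwise more than $2b$ hops apart. We treat one batch at a time, starting from $V=I$.

Suppose the rows of $ZV$ in the union $\mathcal E$ of the earlier batches are the corresponding rows of $I$. Let $\mathcal B$ be the next batch, let $\mathcal C$ contain all state coordinates outside $\mathcal E$, and put $z=(ZV)_{\mathcal B,\mathcal C}$.

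Both $V^{-1}Z^\dagger_{:,\mathcal B}$ and $V^{-1}Y$ vanish on the rows $\mathcal E$. Their restrictions to $\mathcal C$ give an admissible right inverse of $z$, and an admissible matrix $y$ with $zy=0$ and a tame left inverse. Apply Lemma 6 with $r$ equal to the radius of $y$.

Fix a component $T$ of $\mathcal G-\mathcal S$. Let $\mathcal O_T$ be the coordinates of $\mathcal A$ at nodes of $\mathcal O\cap T$. The columns $\mathcal O_T$ of $y$ are supported in $T$. Restricted to $T$, they form a matrix $y_T$, and the corresponding block $y_T^\dagger$ of the left inverse satisfies $y_T^\dagger y_T=I$. Thus $\Pi=y_Ty_T^\dagger$ is a tame idempotent of rank $|\mathcal O_T|$, and $z$ annihilates its range.

For $\tau,\tau'\in[0,1]$, the matrix
$$H=I+(\Pi^{(\tau')}-\Pi^{(\tau)})(2\Pi^{(\tau)}-I)$$
satisfies $H\Pi^{(\tau)}=\Pi^{(\tau')}H$. By Lemma 1(2)–(3), $H^{-1}$ is tame once $|\tau-\tau'|$ is below a uniform threshold. A product of boundedly many such matrices therefore conjugates the constant idempotent $\Pi^{(0)}$ to $\Pi$. Multiply this product on the right by a constant orthogonal matrix whose columns $\mathcal O_T$ span the range of $\Pi^{(0)}$. The columns $\mathcal O_T$ of the result are annihilated by $z$.

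Take the direct sum of these matrices over $T$, with the identity at nodes of $\mathcal S$. This is an admissible unit. Indeed, the blocks have bounded diameter, and a direct sum of uniformly tame blocks is tame after halving $\mu$. Multiplying $z$ by it produces zero columns at every $\mathcal O_T$.

By Lemma 6, a permutation of bounded radius moves zero columns to all positions in $\mathcal B$. We now have $z=[\,0\ \ z_2\,]$, with the columns $\mathcal B$ listed first. The transformed right inverse supplies an admissible $z_2^\dagger$ with $z_2z_2^\dagger=I$. Then
$$\begin{bmatrix}0&z_2\end{bmatrix}\begin{bmatrix}I&0\\z_2^\dagger&I\end{bmatrix}\begin{bmatrix}I&-z_2\\0&I\end{bmatrix}=\begin{bmatrix}I&0\end{bmatrix}.$$
One further triangular operation uses the columns $\mathcal B$ to clear $(ZV)_{\mathcal B,\mathcal E}$. All these operations are admissible units, and none changes the rows $\mathcal E$. This completes the induction. The number of batches depends only on $L$, so all constants remain bounded.

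**Step 3: The seed.** The rows $\mathcal U$ of $V^{-1}$ equal $Z$. Since $Z^{(0)}=I_{\mathcal U,:}$, the rows $\mathcal U$ of $V^{(0)}$ are those of $I$. Therefore $W=V^{(0)}V^{-1}$ is an admissible unit with $W_{\mathcal U,:}=Z$ and $W^{(0)}=I$. Define
$$K_\circ=B^+\big(sI-A-(s+1)W\big)=-B^+\big(I+A+(W-I)/\lambda\big).$$
This matrix is admissible by Lemma 1(3). The rows $\mathcal U$ of $sI-A-(s+1)W$ vanish, so
$$sI-A-BK_\circ=(s+1)W .$$
Hence $(s+1)\Phi_x=W^{-1}$ is admissible, and $K_\circ$ is a seed with a bounded constant. ∎
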